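# Exact Learning of Bounded Tree-width Bayesian Networks in Polynomial Space or Subexponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A bound on the tree-width of a Bayesian network guarantees fast inference, but the best network obeying the bound is NP-hard to find. Korhonen and Parviainen (2013) find an optimal network of tree-width at most $w$ on $n$ nodes in time $3^n n^{w+O(1)}$ and space $2^n n^{w+O(1)}$. We show that time $2^n n^{w+O(1)}$ and space $n^{w+O(1)}$ suffice for scores of $O(\log n)$ bits. The base remains 2 for scores of $o(n)$ bits, and no smaller base works for all $w$ unless the Log-Set Cover Conjecture fails. Additionally, we give a subexponential algorithm for sparse scores. If $w$ is fixed, the scores have at most $n^{6/7}$ bits, and standard pruning leaves on average at most $\Delta\ge 2$ parent sets per node, it runs in time $2^{O(n\log\Delta\,\log\log n/\sqrt{\log n})}$. This second algorithm builds on the recent refutation of the Exponential Time Hypothesis.

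## 1 INTRODUCTION

### 1.1 Bayesian network learning

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) and one conditional distribution per node. The difficult part of fitting such a model is the choice of the DAG. In the score-based formulation (Cooper and Herskovits, 1992), the input is a set $N$ of $n$ nodes together with local scores $f_v(P)$, which measure how well the set $P$ serves as the parents of $v$. A DAG $A$ with parent sets $A_v$ has score

$$f(A)=\sum_{v\in N}f_v(A_v)\,.$$

Dynamic programming over subsets maximises this score in time and space $2^nn^{O(1)}$ (Silander and Myllymäki, 2006).

### 1.2 Learning with bounded tree-width

The *family* of a node $v$ is $A_v\cup\{v\}$. Turning every family into a clique gives the *moralised graph* of $A$. Its tree-width is called the tree-width of $A$, and it governs the cost of exact inference. Given a bound $w$, we call a DAG *optimal* if it has the highest score among the DAGs of tree-width at most $w$.

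Korhonen and Parviainen (2013) showed that finding an optimal DAG is NP-hard for each fixed $w\ge2$, and solved the problem in time $3^nn^{w+O(1)}$ and space $2^nn^{w+O(1)}$. They noted the gap to the unrestricted problem, and their implementation ran into memory limits at $n=14$ and $w=3$. Later exact methods include integer programming (Nie et al., 2014), as well as algorithms for chordal Markov networks (Kangas et al., 2014) and polytrees (Harviainen et al., 2026).

We know of no published improvement of the two bounds. Two general tools do bear on the factor $3^n$, which arises from a max-sum subset convolution. Up to polynomial factors, such a convolution of integers takes time $2^n$ times the largest value (Björklund et al., 2007), or expected time $2.9987^n$ (Stoian, 2026). Both methods work with tables of size $2^n$, so they give neither polynomial space nor time below $2^n$.

### 1.3 Learning in polynomial space

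Our first result removes the exponential factor from the space bound and lowers the base of the running time.

**Theorem 1.** *Given $n$ nodes, an integer $w$ and integer local scores of $b$ bits, an optimal DAG of tree-width at most $w$ can be found deterministically in time $2^{n+b}n^{w+O(1)}b^{O(1)}$ and space $n^{w+O(1)}b^{O(1)}$. The hidden constants do not depend on $w$.*

The proof is in Section 5. For $b=O(\log n)$ the time is $2^nn^{w+O(1)}$. Both time and space are exponentially smaller than those of Korhonen and Parviainen for all $b\le0.58n$. In Section 2.4 we show that the base 2 is optimal under the Log-Set Cover Conjecture, already for $b=1$.

The proof uses known tools: the ordered bags of Korhonen and Parviainen, inclusion–exclusion over tree-shaped walks (Nederlof, 2013), and coefficient extraction in small space (Lokshtanov and Nederlof, 2010). Amini et al. (2012) use a related sieve to count copies of a prescribed graph of bounded tree-width. Here the graph is unknown, and we arrange that a single sieve enforces both the tree-decomposition and the choice of one parent set per node.

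### 1.4 Learning in subexponential time

Call a pair $(v,P)$ with $|P|\le w$ a *candidate* if $f_v(P)>f_v(P')$ for every proper subset $P'$ of $P$. Discarding all other parent sets is a standard preprocessing step (see, e.g., de Campos and Ji, 2011). When few candidates remain, the running time need not be exponential.

**Theorem 2.** *Fix $w$. Given $n$ nodes and integer local scores of $b$ bits with at most $\Delta n$ candidates, where $\Delta\ge2$, an optimal DAG of tree-width at most $w$ can be found*

*(a) in time $2^{O(n\log\Delta\,\log\log n/\sqrt{\log n})}$ if $b\le n^{6/7}$, and*

*(b) with probability at least $2/3$ in time $2^{o(n)}b^{O(1)}$, for any $b$, if $\Delta\le(\log n)^{1/19}$.*

The proof is in Section 4. The bound in (a) is $2^{o(n)}$ whenever $\log\Delta=o(\sqrt{\log n}/\log\log n)$, which includes every polylogarithmic $\Delta$. For comparison, the NP-hard instances of Korhonen and Parviainen have $\Delta=2$. By Section 2.4, a $2^{o(n)}$ bound with no restriction on $\Delta$ would refute the Log-Set Cover Conjecture.

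Theorem 2 is a reduction to the algorithms with which OpenAI (2026) and Anthropic (2026) refute the Exponential Time Hypothesis. Such reductions are known for Hamiltonicity (Koana et al., 2026), the travelling salesperson problem (Jabal Ameli et al., 2026) and Steiner trees (Hajiaghayi and Mittal, 2026). The last of these also pays only the logarithm of the average degree on sparse graphs.

The obstacle here is that the new algorithms need a locally checkable certificate of $o(n\sqrt{\log n})$ bits, whereas listing the bags of a tree-decomposition takes $\Theta(n\log n)$ bits. We certify tree-width by a balanced decomposition into connected parts, an idea used in distributed certification by Fraigniaud et al. (2024). We then shorten the certificate by naming nodes through short walks in the graph of candidates.

Our results have limits. For scores that are both long and dense we obtain no improvement. Theorem 2 rests on the recent manuscripts quoted in Section 2.3, while Theorem 1 is independent of them. We report no implementation.

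## 2 PRELIMINARIES

### 2.1 Tree-width

A *tree-decomposition* of a graph $G$ is a forest whose vertices are labelled by subsets of $V(G)$, called *bags*. Each edge of $G$ must lie in a bag, and the bags containing any given vertex must form a non-empty subtree. The *width* is the largest bag size minus one, and the *tree-width* of $G$ is the least possible width. We write $\partial C$ for the set of vertices outside $C$ that have a neighbour in $C$.

We use the following standard facts; see Bodlaender (1998).

1. Every clique lies in a bag.
2. For every $Y\subseteq V(G)$ there is a bag $X$ such that each component of $G-X$ contains at most $|Y|/2$ vertices of $Y$.
3. A graph on $n>w$ vertices has tree-width at most $w$ exactly when it is a spanning subgraph of a *$w$-tree*. This is a graph built from a $(w+1)$-clique by repeatedly joining a new vertex to a $w$-clique. A $w$-tree has $\binom w2+w(n-w)$ edges. It has a connected tree-decomposition with $n-w$ bags of size $w+1$, in which adjacent bags share exactly $w$ vertices.

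A *$B$-graph* is a graph whose vertex set contains $B$. To *glue* it onto another $B$-graph along $B$, we give its vertices outside $B$ fresh names and take the union. Two $B$-graphs are *equivalent* if, whichever $B$-graph they are glued onto, either both results have tree-width at most $w$ or neither has.

**Lemma 3** (Lagergren and Arnborg, 1991; see also Courcelle, 1990)**.** *The number of equivalence classes of $B$-graphs is bounded by a function of $w$ and $|B|$.*

Gluing equivalent $B$-graphs onto a graph $G$ gives equivalent $B'$-graphs for every $B'\subseteq V(G)$, because any further gluing along $B'$ can be carried out first.

### 2.2 Bayesian networks

We take $N=\{1,\dots,n\}$ and $1\le w<n$. Logarithms are binary. Since families are cliques, only parent sets of size at most $w$ matter. Adding a constant to all scores changes no comparison between DAGs, so we assume that they lie in $\{0,\dots,2^b-1\}$. Deleting arcs creates no cycle and does not increase tree-width, so some optimal DAG uses only candidates.

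For $|P|\le w$, let $\hat f_v(P)=\max_{P'\subseteq P}f_v(P')$. This is the largest of $f_v(P)$ and the values $\hat f_v(P\setminus\{u\})$ for $u\in P$. Hence all values of $\hat f$, and all candidates, can be found with $n^{w+O(1)}$ comparisons.

### 2.3 Sparse constraint systems

A *sparse constraint system* has $M$ Boolean variables and a list of constraints. Each constraint reads at most $M^{9/10}$ variables and can be evaluated in time $M^{O(1)}$. The total number of variable occurrences is $O(M)$.

**Theorem 4.** *(a) Satisfiability of a sparse constraint system can be decided in time $2^{O(M/\sqrt{\log M})}$.*

*(b) If the variables have non-negative integer weights of $b$ bits, a satisfying assignment of maximum weight can be found with constant probability in time $2^{O(M\log\log M/(\log M)^{1/18})}b^{O(1)}$.*

Part (a) is due to OpenAI (2026) and Anthropic (2026). We use the formulation of Jabal Ameli et al. (2026, Theorem 2.1), which follows Koana et al. (2026). Part (b) is Theorem 1.1 of Jabal Ameli et al. (2026), with the variables complemented to turn minimisation into maximisation.

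### 2.4 Hardness

The Log-Set Cover Conjecture (Krauthgamer and Trabelsi, 2019) implies the following. For each $\varepsilon>0$ there is a constant $c$ such that Set Cover with $n$ elements and sets of size at most $c\log n$ cannot be solved in time $2^{(1-\varepsilon)n}$ times a polynomial in the input size. The refutation of the original Set Cover Conjecture by Chen et al. (2026) leaves this version open. We use their sparsifier.

**Lemma 5.** *For all $c,\delta>0$ there is a constant $C$ as follows. From a Set Cover instance with $n$ elements and sets of size at most $c\log n$, one can compute $O(2^{\delta n})$ subfamilies of at most $n^C$ sets each, such that the instance is positive exactly when one of the restricted instances is. The time is $2^{\delta n}$ times a polynomial in the input size.*

*Proof.* Let $k$ be the largest set size, let $1\le\ell\le n/k$, and put $V=\sum_{i\le k\ell}\binom ni$. Theorem 3.5 of Chen et al. (2026) produces at most $V$ such subfamilies, each of size at most $\ell\lceil V^{1/\ell}\rceil$, in time $V$ times a polynomial. Take $\ell=\lfloor\theta n/k\rfloor$ for a small constant $\theta>0$. Then $V\le2^{\delta n}$ and $V^{1/\ell}=2^{O(k)}=n^{O(1)}$. □

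**Theorem 6.** *Suppose there is an $\varepsilon>0$ such that, for every fixed $w$, an optimal DAG for scores in $\{0,1\}$ can be found in time $O(2^{(1-\varepsilon)n})$. Then the Log-Set Cover Conjecture is false.*

*Proof.* Take a Set Cover instance with $n$ elements and sets of size at most $k=\lceil c\log n\rceil$. We first reduce the budget to $t=\lfloor n/k\rfloor+1$.

Given a cover, assign each element to one of its sets. Go through the sets and close a group whenever it has at least $k$ assigned elements. This gives at most $t$ groups, each with at most $2k$ elements. For each $S$ with $|S|\le2k$, compute the least number $\kappa(S)$ of sets that cover $S$, by dynamic programming over subsets.

Now try all $(\kappa_1,\dots,\kappa_t)\in\{0,\dots,2k\}^t$ whose sum is within the budget. For each, form an instance with new elements $e_1,\dots,e_t$, budget $t$, and the sets $S\cup\{e_i\}$ with $|S|\le2k$ and $\kappa(S)\le\kappa_i$. There are $2^{o(n)}$ instances of size $2^{o(n)}$, and the original instance is positive exactly when one of them is. Apply Lemma 5 to each with $\delta=\varepsilon/2$.

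Each resulting instance has $n^{O(1)}$ sets. For a suitable constant $w$, we can therefore name its sets by distinct words of length $w-1$ over $\lceil\sqrt n\rceil$ letters. As nodes we take the elements, nodes $r_1,\dots,r_w$, and layers $L_1,\dots,L_w$ of $t$ nodes each. This is $n+o(n)$ nodes. Every node of $L_1,\dots,L_{w-1}$ carries a letter, and we try all $2^{O(\sqrt n\log n)}$ choices of how often each letter occurs in each layer.

The following parent sets have score 1, where $a_i$ ranges over $L_i$, and all others have score 0:

1. for $r_j$, the set $\{r_1,\dots,r_{j-1}\}$;
2. for a node of $L_j$, any set $\{a_1,\dots,a_{j-1},r_j,\dots,r_w\}$;
3. for an element $u$, any set $\{a_1,\dots,a_w\}$ such that $a_1,\dots,a_{w-1}$ spell the name of a set containing $u$.

Suppose that $t$ sets cover the elements. For the right letter frequencies, the layers split into $t$ tuples $(a_1,\dots,a_w)$ that spell their names. Give each layer node its parent set within its own tuple, and give each element the tuple of a set covering it. The moralised graph is a $w$-tree and every node scores 1.

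Conversely, suppose that every node scores 1 in a DAG of tree-width at most $w$. The DAG has as many arcs as a $w$-tree has edges, so moralising adds no edge. Thus the parents $a_1,\dots,a_w$ of an element are pairwise joined by arcs, and $a_1,\dots,a_{w-1}$ are parents of $a_w$. The set they spell is therefore determined by $a_w$. As $|L_w|=t$, at most $t$ sets cover all elements.

The total time is $2^{(1-\varepsilon/2)n+o(n)}$ for every constant $c$, contrary to the conjecture. □

## 3 DECOMPOSING DAGS

This section gives two structural lemmas. The first makes acyclicity a local condition. It is a form of the gluing argument of Korhonen and Parviainen (2013).

**Lemma 7.** *Suppose that each bag of a tree-decomposition is linearly ordered, and that adjacent bags order their common nodes alike. Then one linear order of all nodes extends the orders of all bags. In particular, a directed graph is acyclic if each of its arcs points forwards in some bag.*

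*Proof.* Root the forest and process the bags from the top. The nodes of the current bag that have already been placed are those it shares with its parent bag, and they appear in the right order. Insert the remaining nodes at suitable places among them. □

An *elimination forest* of a graph $G$ is built recursively. In each component we choose a root, delete it, and attach below it an elimination forest of the rest of that component. Let $C_u$ consist of $u$ and its descendants. Each $C_u$ is connected in $G$, and every edge joins a node to an ancestor. If $c$ is a child of $u$, then $u\in\partial C_c\subseteq\partial C_u\cup\{u\}$.

The second lemma uses the standard device of splitting a set and its boundary evenly at the same time.

**Lemma 8.** *Let $G$ have $n$ vertices and tree-width at most $w$, and put $q=w+1$. Then $G$ has an elimination forest such that, for every $s\ge1$,*

*(a) $|\partial C_u|\le6q$ for all $u$,*

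*(b) each vertex lies in at most $2q(2+\log s)$ sets $C_u$ of size at most $s$, and*

*(c) at most $4qn/s$ of the sets $C_u$ have size greater than $s$.*

*Proof.* We choose the roots in phases. A phase starts from a connected set $C$ with $|\partial C|\le4q$, initially a component of $G$. By Fact 2, there are bags $X_1$ and $X_2$ of size at most $q$ that split $C$ and $\partial C$, respectively. Let $X=X_1\cup X_2$. Since $C$ is connected, it meets $X_1$. Whenever the recursion reaches a set that meets $X$, we choose its root from $X$. A set that avoids $X$ starts a new phase.

A phase chooses at most $2q$ roots, and the boundaries of its sets lie in $\partial C\cup X$. This gives (a), once we check the starting condition of the next phase. A set $C'$ that avoids $X$ lies in one component of $G-X_1$, so $|C'|\le|C|/2$. It also lies in one component $D$ of $G-X_2$, so $\partial C'\subseteq X\cup(\partial C\cap D)$. Hence $|\partial C'|\le2q+2q$.

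For (b), the sets of size at most $s$ that contain a given vertex form a chain. All phases meeting this chain, except possibly the first, start from size at most $s$. Starting sizes at least halve, so there are at most $2+\log s$ such phases.

For (c), the starting sets with sizes in $(2^is,2^{i+1}s]$ are pairwise disjoint, so there are at most $n/(2^is)$ of them. Summing over $i\ge0$ gives at most $2n/s$ phases. □

## 4 LEARNING WITH FEW CANDIDATES

We begin with Theorem 2. We define certificates, show that they can be made short, and then search for them with Theorem 4. In this section $w$ is fixed, $n$ is large, and hidden constants may depend on $w$. We may assume $\Delta\le n^{w+1}$. Put $k=6(w+1)$ and $H=\lceil2(w+1)(2+\log n)\rceil$.

**Certificates.** A *record* at a node $u$ consists of

1. a node $r_u$, called its *receiver*;
2. a set $B_u\subseteq N\setminus\{u\}$ of size at most $k$, and a linear order $\sigma_u$ of $X_u=B_u\cup\{u\}$;
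3. a set $F_u$ of candidates $(v,P)$ with distinct nodes $v$, such that $u\in P\cup\{v\}\subseteq X_u$ and all of $P$ precedes $v$ in $\sigma_u$;
4. a set $S_u\subseteq B_u$ and an equivalence class $\gamma_u$ of $B_u$-graphs;
5. a *stamp* $(h_u,x_u)\in\{1,\dots,H\}\times N$.

There are $n^{O(1)}$ records. The score of a record is the sum of $f_v(P)$ over $(v,P)\in F_u$.

A *certificate* has one record at each node, and its score is the sum of their scores. The *inputs* of $u$ are the nodes $c\ne u$ with $r_c=u$. The certificate is *valid* if the following hold at every node $u$.

- **(V1)** There are at most $2^k+1$ inputs. Each input $c$ has a lexicographically smaller stamp than $u$, satisfies $B_c\subseteq X_u$, and orders $B_c$ as $\sigma_u$ does.
- **(V2)** The sets $S_c$ of the inputs and the set $\{v:(v,P)\in F_u\}$ are pairwise disjoint, and their union is $S_u\cup\{u\}$.
- **(V3)** Take the vertex set $X_u$, make the family of each candidate in $F_u$ a clique, and glue on a member of $\gamma_c$ along $B_c$ for each input $c$. The resulting $B_u$-graph belongs to $\gamma_u$.
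- **(V4)** If $r_u=u$, then $B_u=\emptyset$ and the graphs in $\gamma_u$ have tree-width at most $w$.

By the observation after Lemma 3, condition (V3) does not depend on which members are chosen. Up to renaming nodes, (V3) and (V4) involve only a bounded number of cases, so they can be tested with fixed finite tables.

**Lemma 9.** *The candidates in a valid certificate form a DAG of tree-width at most $w$, with exactly one parent set for each node. Its score is that of the certificate.*

*Proof.* Stamps increase from inputs to receivers, so the receivers define a rooted forest on $N$. Let $D_u$ consist of $u$ and its descendants in this forest.

If $y\in B_u$, then $u$ is not a root by (V4), and $y\in X_{r_u}$ by (V1). Following receivers from any bag $X_u$ that contains $y$, we therefore stay in bags containing $y$ until we reach $y$ itself. So the bags containing $y$ form a subtree with top $y$. In particular, $B_u$ consists of proper ancestors of $u$, and $X_c\cap X_u=B_c$ for each input $c$ of $u$.

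By (V2) and induction from the leaves, the records in $D_u$ contain exactly one candidate for each node of $D_u\cup S_u$ and none for any other node. At a root $S_u$ is empty, so each node receives exactly one parent set. The resulting directed graph is acyclic by (V1) and Lemma 7.

Let $G_u$ be the graph on $D_u\cup B_u$ formed by the cliques on the families chosen in $D_u$. It arises from the graphs $G_c$ of the inputs exactly as in (V3), so $G_u\in\gamma_u$ by induction. The moralised graph is the disjoint union of the graphs $G_u$ at the roots. By (V4), it has tree-width at most $w$. □

**Addresses.** Let $\Gamma$ be the graph on $N$ in which the family of every candidate is made a clique. Its degrees sum to $O(\Delta n)$. List the neighbours of each node in increasing order.

An *address* at $u$ is a bit string of one of two kinds.

1. It is 0 followed by the $\lceil\log n\rceil$-bit name of a node.
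2. It is 1, followed by a sequence of steps and a final 0. It names the end of a walk in $\Gamma$ that starts at $u$.

A *step* is the bit 1 followed by a positive integer $g$, written in the prefix-free code of Elias (1975) with $2\lfloor\log g\rfloor+1$ bits. The first step moves to the $g$th neighbour of $u$. Each later step moves to the neighbour that stands $g$ places, cyclically, after the one from which the walk arrived.

Let $d(u,y)$ be the length of a shortest address of $y$ at $u$. It is at most $1+\lceil\log n\rceil$, so it can be computed in polynomial time by trying all strings. Addresses are prefix-free, and hence $\sum_y2^{-d(u,y)}\le1$.

Any step out of a node $x$ can be written with at most $\ell(x)=2+2\log(1+\deg_\Gamma x)$ bits. By concavity of the logarithm,

$$\sum_{x\in N}\ell(x)=O(n\log\Delta)\,.\tag{1}$$

Define the *length* of a record $R$ at $u$ as

$$|R|=\lceil\log H\rceil+d(u,r_u)+d(u,x_u)+\sum_{y\in B_u}d(u,y)\,.$$

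Once $r_u$, $B_u$ and the stamp are fixed, only $O(1)$ records remain. Summing over these choices gives, for every $u$,

$$\sum_{R\text{ at }u}2^{-|R|}=O(1)\,.\tag{2}$$

**Lemma 10.** *There is a bound $I=O(n\log\Delta\,\log\log n)$ such that every DAG of tree-width at most $w$ that uses only candidates arises from a valid certificate of total length at most $I$.*

*Proof.* Let $A$ be such a DAG. Its moralised graph $G$ is a subgraph of $\Gamma$. Take the elimination forest of $G$ from Lemma 8. Set $B_u=\partial C_u$ and $h_u=H-\operatorname{depth}(u)$, where roots have depth 0. Lemma 8(b) with $s=n$ gives $h_u\ge1$.

Order every $X_u$ by one topological order of $A$. Each family is a clique, so it lies in $X_u$ for its deepest member $u$. Put the corresponding candidate in $F_u$.

A node may have many children in the forest, so we link them into chains. For each child $u$ of a node $v$, choose a neighbour $x_u\in C_u$ of $v$ in $G$. Group the children of $v$ by their sets $B_u$. There are at most $2^k$ groups, because $v\in B_u\subseteq X_v$. Sort each group by increasing $x_u$. The receiver of each member is the next member, and the receiver of the last member is $v$. At a root $u$, set $r_u=x_u=u$.

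Condition (V1) now holds. The inputs of $u$ are the last members of the groups of its children, which have smaller $h$, and possibly its predecessor $c$ in its own group, which has $B_c=B_u$, $h_c=h_u$ and $x_c<x_u$. Since also $B_u=\emptyset$ at the roots, the bags have the subtree property established in the proof of Lemma 9.

Define $D_u$ and $G_u$ as in that proof. Let $\gamma_u$ be the class of $G_u$, which gives (V3) and (V4). Let $S_u$ consist of the nodes of $B_u$ whose candidates are placed in $D_u$. The candidate of $u$ is also placed in $D_u$. If a node of $X_u$ has its candidate in $D_u$, the candidate is either in $F_u$ or in $D_c$ for exactly one input $c$, and in the latter case the node belongs to $S_c$. This gives (V2).

It remains to bound the length. Put

$$\lambda_u=\min\Bigl\{\log n,\ \sum_{x\in C_u}\ell(x)\Bigr\}\,.$$

Apply Lemma 8 with $s=\log n$. There are $O(n/\log n)$ sets $C_u$ larger than $s$, and each node lies in $O(\log\log n)$ of the others. By (1),

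$$\sum_u\lambda_u=O(n\log\Delta\,\log\log n)\,.\tag{3}$$

Every $y\in C_u\cup B_u$ is reached from $u$ by a path whose nodes, except possibly the last, lie in $C_u$. Hence $d(u,y)=O(\lambda_u)$. This accounts for all nodes named in the record at $u$, except a receiver $u'$ in the same group.

For such a receiver, let $v$ be the common parent in the elimination forest. Let $g_u$ be the difference between the positions of $x_{u'}$ and $x_u$ in the neighbour list of $v$. We can walk inside $C_u$ to $x_u$, step to $v$, step to $x_{u'}$ using the integer $g_u$, and walk inside $C_{u'}$ to $u'$. Using the shorter of this walk and the name of $u'$ gives

$$d(u,u')=O(\lambda_u+\lambda_{u'}+\log g_u)\,.$$

Each $u'$ has at most one predecessor in its group. Within a group the numbers $g_u$ sum to at most $\deg_\Gamma v$, so altogether they sum to $O(\Delta n)$. Setting $g_u=1$ where it is undefined, concavity gives $\sum_u\log g_u=O(n\log\Delta)$. Together with (3) and $\log H=O(\log\log n)$, this proves the bound. □

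**The search.** Split $N$ into at most $\lceil n^{1/8}\rceil$ blocks $N_i$, each of size at most $\lceil n^{7/8}\rceil$. Let $\mathcal R_{ij}$ be the set of records at nodes of $N_i$ whose receivers lie in $N_j$. The *profile* of a certificate lists

1. the number $m_{ij}$ and the total length $l_{ij}$ of its records in each $\mathcal R_{ij}$, and
2. the total score $s_i$ of its records at the nodes of each $N_i$.

We try every profile with

$$\sum_jm_{ij}=|N_i|,\qquad\sum_jm_{ji}\le(2^k+2)|N_i|,\qquad\sum_{i,j}l_{ij}\le I\,.$$

The certificates of Lemma 10 satisfy these conditions. For $b\le n^{6/7}$, the number of profiles is $2^{O(n^{1/4}\log n+n^{1/8}b)}=2^{O(n^{55/56})}$.

Fix a profile. Let $Z_{ij}$ count the $m_{ij}$-element subsets of $\mathcal R_{ij}$ with total length $l_{ij}$, and discard the profile if some $Z_{ij}$ is zero. With $p_{ij}=\sum_{R\in\mathcal R_{ij}}2^{-|R|}$, we have

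$$Z_{ij}\le2^{l_{ij}}\prod_{R\in\mathcal R_{ij}}\bigl(1+2^{-|R|}\bigr)\le2^{l_{ij}}e^{p_{ij}}\qquad\text{and}\qquad Z_{ij}\le n^{O(m_{ij})}\,.\tag{4}$$

For each pair $(i,j)$, introduce $1+\lceil\log Z_{ij}\rceil$ Boolean variables that hold the index of one such subset. An index can be decoded in polynomial time. Indeed, we can tabulate the number of subsets of each size and total length among the first $a$ records, for every $a$, and then decide the records one at a time.

There is one constraint per block $N_i$. It reads the indices of the pairs $(i,j)$ and $(j,i)$ for all $j$, and checks that they are in range. It then knows all records at nodes of $N_i$ and all records they receive. It checks that each node of $N_i$ has exactly one record, that (V1)–(V4) hold at these nodes, and that their scores sum to $s_i$. The satisfying assignments thus describe exactly the valid certificates with the chosen profile.

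By (2), $\sum_{i,j}p_{ij}=O(n)$. The first bound in (4) therefore shows that there are $O(I)$ variables. We add dummy variables if necessary, so that their number $M$ is at least $n$. Each variable occurs in at most two constraints. By the second bound in (4), each constraint reads $O(n^{7/8}\log n)\le M^{9/10}$ variables. The system is therefore sparse.

*Proof of Theorem 2.* For (a), test every profile with Theorem 4(a) and keep a satisfiable one that maximises $\sum_is_i$. Recover an assignment by fixing the variables one at a time. By Lemmas 9 and 10, it describes an optimal DAG. The total time is $2^{O(n^{55/56})}\cdot2^{O(I/\sqrt{\log n})}$, as claimed.

For (b), omit the sums $s_i$ from the profiles and the constraints. Call a node *heavy* if it belongs to the families of more than $\Delta\log^2n$ candidates. There are $O(n/\log^2n)$ heavy nodes. Try all $2^{O(n/\log n)}$ choices of their sets $F_u$, and enforce the choice in the block constraints.

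For every other node $u$ and every candidate $(v,P)$ whose family contains $u$, add a variable of weight $f_v(P)$. The constraint of the block of $u$ requires this variable to be 1 exactly when $(v,P)\in F_u$. All other variables have weight 0. The score of a certificate is then the weight of its assignment plus the known contribution of the heavy nodes.

Each constraint now reads $O(n^{7/8}\log^3n)$ variables, so the system is still sparse. It has $O(I+\Delta n)=O(n(\log n)^{1/19})$ variables, and Theorem 4(b) solves it in time $2^{o(n)}b^{O(1)}$. We verify the returned certificates and keep the best. Only the run for one correct choice has to succeed, so a constant number of repetitions gives probability $2/3$. □

**Remark 11.** Theorem 2(a) also applies when the arcs must follow a super-structure (Perrier et al., 2008) of average degree $d\ge2$. At most $n/\log^2n$ nodes have degree above $d\log^2n$, and we try all $2^{O(n/\log n)}$ choices of their parent sets. Giving every excluded parent set of $v$ the score $f_v(\emptyset)$ leaves $\Delta\le(1+d\log^2n)^w$. The time is thus $2^{o(n)}$ whenever $\log d=o(\sqrt{\log n}/\log\log n)$, whatever the tree-width of the super-structure.

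## 5 EXACT LEARNING IN POLYNOMIAL SPACE

We now prove Theorem 1, so $w$ is part of the input. The algorithm counts trees of bags without remembering which nodes they have used. Inclusion–exclusion then cancels the trees that do not describe a DAG.

An *ordered bag* is a sequence $\sigma$ of $w+1$ distinct nodes. Let $P_{\sigma,v}$ be the set of nodes that precede $v$ in $\sigma$. Write $\sigma\sim\tau$ if the two bags have exactly $w$ nodes in common and order them alike.

A *bag tree* is a rooted plane tree whose vertices $t$ carry ordered bags $\sigma_t$, with $\sigma_t\sim\sigma_{t'}$ for adjacent $t$ and $t'$. A *mark* is a pair $(t,v)$ with $v\in\sigma_t$, and its score is $\hat f_v(P_{\sigma_t,v})$. A *marked tree* is a bag tree with a set of marks, and its score is the sum of their scores. It is *complete* if it has $n-w$ vertices and $n$ marks, and every node of $N$ occurs in a mark.

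**Lemma 12.** *The highest score of a complete marked tree equals the score of an optimal DAG.*

*Proof.* Let $A$ be an optimal DAG. By Fact 3, its moralised graph has a connected tree-decomposition with $n-w$ bags of size $w+1$, in which adjacent bags share $w$ nodes. Order the bags by a topological order of $A$, and mark each node in one bag that contains its family. This gives a complete marked tree of score at least $f(A)$.

Conversely, take a complete marked tree. Say that the root *introduces* all nodes in its bag, and that any other vertex introduces the one node missing from its parent's bag. There are $(w+1)+(n-w-1)=n$ introductions. Every node is marked, so every node is introduced at least once, and hence exactly once. The bags containing any node therefore form a subtree.

Each node $v$ has exactly one mark $(t,v)$. Choose $A_v\subseteq P_{\sigma_t,v}$ attaining $\hat f_v(P_{\sigma_t,v})$. Every family lies in a bag, so the tree-width is at most $w$. The graph is acyclic by Lemma 7, and it has the score of the marked tree. □

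Let $c_e$ be the number of complete marked trees of score $e$, and let

$$\Phi(z)=\sum_{e=0}^{E}c_ez^e\,,\qquad E=n2^b\,.$$

By Lemma 12, the optimal score is the degree of $\Phi$.

**Lemma 13.** *Given a prime $p$ and an integer $0<a<p$, we can compute $\Phi(a)\bmod p$ in time $2^nn^{w+O(1)}(b+\log p)^{O(1)}$ and space $n^{w+O(1)}(b+\log p)^{O(1)}$.*

*Proof.* Let $X\subseteq N$. Consider the marked trees with $m$ vertices and root bag $\sigma$ whose marked nodes all lie in $X$. Let $g_X(\sigma,m)$ be the sum of $y^iz^e$ over these trees, where $i$ is the number of marks and $e$ is the score. For a single vertex,

$$g_X(\sigma,1)=\prod_{v\in\sigma\cap X}\bigl(1+yz^{\hat f_v(P_{\sigma,v})}\bigr)\,.\tag{5}$$

For $m>1$, splitting off the last subtree of the root gives

$$g_X(\sigma,m)=\sum_{j=1}^{m-1}\ \sum_{\tau\sim\sigma}g_X(\sigma,m-j)\,g_X(\tau,j)\,.\tag{6}$$

Write $[y^n]$ for the coefficient of $y^n$. Then

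$$\Phi(z)=\sum_{X\subseteq N}(-1)^{n-|X|}\,[y^n]\sum_\sigma g_X(\sigma,n-w)\,.\tag{7}$$

Indeed, a tree whose set of marked nodes is $Y$ is counted with multiplicity $\sum_{X\supseteq Y}(-1)^{n-|X|}$, which is 1 if $Y=N$ and 0 otherwise.

Substitute $z=a$, work modulo $p$, and discard powers of $y$ above $y^n$. There are at most $n^{w+1}$ ordered bags, each related to at most $n^3$ others. So (5) and (6) take $n^{w+O(1)}b^{O(1)}$ field operations for one $X$. We process the sets $X$ in turn, reusing the table and keeping only the running sum in (7). □

*Proof of Theorem 1.* We first compute the optimal score. The coefficients $c_e$ are non-negative, so the optimum is at least $t$ exactly when $T_t=\sum_{e=t}^Ec_e$ is non-zero.

Let $p>E+1$ be prime. For $|j|\le E$, the sum of $a^j$ over the non-zero residues modulo $p$ is $-1$ if $j=0$ and 0 otherwise. Hence

$$T_t\equiv-\sum_{a=1}^{p-1}\Phi(a)\sum_{e=t}^Ea^{-e}\pmod p\,.\tag{8}$$

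The inner sum is geometric and takes time $(\log p)^{O(1)}$. Thus $T_t\bmod p$ can be accumulated from $p-1$ calls to Lemma 13.

Counting tree shapes, bags and marks gives $T_t\le4^n\cdot n^{n^2}\cdot2^{n^2}\le2^{4n^3}$. So $T_t=0$ exactly when it vanishes modulo each of the first $4n^3+1$ primes above $E+1$. The $j$th prime is $O(j\log j)$, so these primes are at most $2^b(nb)^{O(1)}$. We find them by testing successive integers for primality (Agrawal et al., 2004). Binary search on $t$ now gives the optimal score in time $2^{n+b}n^{w+O(1)}b^{O(1)}$ and space $n^{w+O(1)}b^{O(1)}$.

To find a DAG, consider the possible arcs one at a time. Forbid the current arc by leaving the parent sets that use it out of the maxima $\hat f$. If the optimal score is unchanged, keep the arc forbidden, and otherwise allow it again. The empty parent set is always available, so the algorithm above still applies.

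At the end, some optimal DAG uses only allowed arcs. It uses all of them, since forbidding any one lowered the optimum even under fewer restrictions. The allowed arcs therefore form an optimal DAG. This takes at most $n^2$ further runs, which completes the proof. □

**Remark 14.** For real scores in an interval of length $L$, round each score down to a multiple of $\eta/n$, where $0<\eta\le L$. Theorem 1 then applies with $2^b=O(nL/\eta)$. It returns a DAG of tree-width at most $w$ whose true score is within $\eta$ of the optimum.
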